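# What Does Learning the Moreau Envelope Buy? Sharp Bounds from Training Loss to Optimality Gap in Learning-Enabled ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEAF framework replaces the proximal step of ADMM with a gradient step on a learned Moreau envelope, and reuses one model for all constraint sets. We ask whether this yields better solutions than learning the proximal map directly to the same training loss. In dimension $n\ge3$, a mean-square loss $\eta$ gives a worst-case optimality gap of exact order $\eta^{1/(n+2)}$ for nonexpansive models, $\eta^{2/(n+3)}$ for firmly nonexpansive models, and $\eta^{2/(n+2)}$ for envelope models. We also find the exact orders for $n=1,2$ and, for $n\geq3$, the dependence on the condition number. The advantage of an envelope model is lost if its gradient Lipschitz constant may exceed the ADMM penalty by any fixed factor. The upper bounds extend to all closed convex objectives and to the empirical loss, with no dependence on network size. For models that fit their data exactly, the scalar structure gives no further gain in order. For $n\ge2$, every firmly nonexpansive interpolant of $N$ suitably placed samples attains the minimax gap $N^{-2/n}$.

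## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) solves a constrained convex problem by alternating a proximal step on the objective with a projection onto the constraints. In applications such as model predictive control (MPC), the objective stays fixed while the constraints change. An expensive proximal step can then be learned once and reused.

There are several ways to learn it. One can fit a vector-valued map, possibly constrained to be firmly nonexpansive so that ADMM still converges. The LEAF framework of Nguyen et al. (2026) instead fits a scalar convex function to the Moreau envelope, with the stated aims of accuracy and data efficiency.

The existing theory does not compare these choices. Nguyen et al. bound the optimality gap, for smooth objectives, by the *uniform* error of the learned gradient. They point out that the training loss does not certify this error. Moreover, their argument applies equally to a fixed point of any vector-valued model.

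This paper asks: **at equal training loss, how much does the structure of the model improve the worst-case solution over all constraint sets?** Combining the bound of Nguyen et al. with a standard interpolation inequality gives a gap of order $\eta^{1/(n+2)}$ from a loss $\eta$, and of order $N^{-1/n}$ from $N$ well-placed, exactly fitted samples. We show that for envelope models with $n\ge 3$, the true orders are the squares of these quantities.

The contributions are the following.

- *A sharp separation of model classes:* We determine the worst-case gap for three classes in every dimension. Monotonicity nearly doubles the exponent, and for $n\ge2$ a scalar potential gives a further polynomial gain.
- *A second role for the smoothness condition:* LEAF imposes $L\le\rho$ to prove convergence. We show that this condition also controls accuracy, even when the iteration converges without it.
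- *Certificates from the empirical loss:* The bounds hold simultaneously for all models in a class and all closed convex objectives.
- *Optimal sample complexity:* The rate $N^{-2/n}$ needs neither a potential nor envelope values. For $n\geq2$, no deterministic method improves it, even with values and adaptive sampling.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 defines the model classes and the accuracy measure. Section 5 gives the main results, and Section 6 applies them to MPC. Section 7 constructs the worst-case examples, and Section 8 concludes.

## 2 Literature review

We discuss (i) structured proximal models, (ii) error analyses, and (iii) the sources of our tools.

**Structured proximal models.** Meinhardt et al. (2017) replace a proximal map with an unconstrained network. Pesquet et al. (2021) and Bredies et al. (2024) learn firmly nonexpansive maps, and the latter prove consistency of empirical risk minimization. Hurault et al. (2022) and Fang et al. (2024) learn gradients of potentials. LEAF, and its use in scenario-based MPC (Tran et al., 2026), belong to this last group. In practice the required smoothness of the potential is often encouraged by a penalty and not certified (Hurault, 2026).

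**Error analyses.** Lauga and Vaiter (2026) classify inexact proximal maps under uniform error assumptions. Xu et al. (2026) study convergence with a mismatched denoiser, and Wolf et al. (2026) give recovery bounds with neural denoisers. Our question is analogous to the calibration of surrogate losses (Bartlett et al., 2006), except that the target error is a worst case over instances. We are not aware of earlier sharp bounds of this kind for learned proximal maps.

**Analytical tools.** The exponent $1/(n+2)$ is the classical one for passing from mean-square to uniform error (Nirenberg, 1959; see Bouchitté et al., 2007, for transport maps). Theorem 1(a) is therefore only a baseline.

Theorem 1(b) uses Minty's (1962) reflection and the quantity in Carlier's (2022) *lower* bound on the Fenchel–Young gap, studied further by Bauschke et al. (2022). We bound this quantity from above by the training loss and integrate over the proximal parameter. Theorem 1(c) combines a classical potential estimate with a convexity argument. Cazelles et al. (2026) relate an integrated Fenchel–Young remainder to an $L^1$ gradient error, whereas we need a pointwise bound.

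The rate $N^{-2/n}$ is familiar from the approximation of convex functions (Bronshtein, 1976). Here it is attained by models that have no potential. Our sampling design borrows the idea of a dense forest, a point set that comes close to every long segment (see Solomon and Weiss, 2016).

## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $t_+=\max(t,0)$. The proper, lower semicontinuous, convex functions form the set $\Gamma_0(\mathbb R^n)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

A map $T$ is nonexpansive if it is 1-Lipschitz. It is firmly nonexpansive if $|Tx-Tx'|^2\le\langle Tx-Tx',x-x'\rangle$ for all $x,x'$. Equivalently, $2T-I$ is nonexpansive, or $I-T$ is firmly nonexpansive.

Constants $c,C,c_0,C_0,\dots$, and those implicit in $\lesssim$ and $\asymp$, are positive and depend only on $n$.

### 3.1 Optimization problem

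Let $f\in\Gamma_0(\mathbb R^n)$ be fixed. An instance is a nonempty closed convex set $\bar{\mathcal Z}$, and the task is to minimize $f$ over $\bar{\mathcal Z}$.

We set the ADMM penalty to $\rho=1$. A general penalty and a length scale $R$ reduce to this case by replacing $f$ with $f(R\,\cdot)/(\rho R^2)$. Given a learned map $T:\mathbb R^n\to\mathbb R^n$ and $\gamma\in(0,2)$, the iteration is

$$
\begin{aligned}
\tilde z^{i+1}&=\gamma\,T(w^i+\alpha^i)+(1-\gamma)w^i,\\
w^{i+1}&=\Pi_{\bar{\mathcal Z}}(\tilde z^{i+1}-\alpha^i),\\
\alpha^{i+1}&=\alpha^i+w^{i+1}-\tilde z^{i+1}.
\end{aligned}\tag{1}
$$

When $T=I-\nabla g$ for a learned envelope $g$, this is the MEL-ADMM algorithm of LEAF. A pair $(w,\alpha)=(\hat z,\hat\alpha)$ is a fixed point exactly when

$$
\hat z=T\hat q,\qquad \hat q=\hat z+\hat\alpha,\qquad \hat z\in\bar{\mathcal Z},\qquad \langle\hat\alpha,z-\hat z\rangle\ge0\quad\text{for all }z\in\bar{\mathcal Z}.\tag{2}
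$$

For firmly nonexpansive $T$, iteration (1) is a relaxed Douglas–Rachford method and converges whenever a fixed point exists (Eckstein and Bertsekas, 1992).

Our upper bounds use only (2). They therefore also cover fixed points of the splitting variant sMEL-ADMM. There $\bar{\mathcal Z}=\mathcal Z\cap\mathcal A$, and $-\hat\alpha$ is a sum of normal vectors to $\mathcal Z$ and $\mathcal A$ at $\hat z$.

### 3.2 Moreau envelopes

Let $M_\lambda f(x)=\min_z\{f(z)+|x-z|^2/(2\lambda)\}$, with minimizer $\operatorname{prox}_{\lambda f}(x)$. Put $F=M_1f$ and $P=\operatorname{prox}_f$. We use the following standard facts.

**Proposition 1** (Moreau, 1965; Bauschke and Combettes, 2017; Ambrosio et al., 2008, Section 3.1).

(i) *$F$ is convex and 1-smooth, and $P=I-\nabla F$ is firmly nonexpansive. Also $F\le f$, and the two functions have the same infimum and minimizers.*

(ii) *Every convex 1-smooth function $F$ equals $M_1f$ for a unique $f\in\Gamma_0(\mathbb R^n)$. If $F$ is $a$-strongly convex and $b$-smooth with $0\le a\le b<1$, then $f$ is $\frac a{1-a}$-strongly convex and $\frac b{1-b}$-smooth.*

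(iii) *The map $\lambda\mapsto\operatorname{prox}_{\lambda f}(x)$ is continuous on $(0,\infty)$, and*
$$\frac{d}{d\lambda}M_\lambda f(x)=-\frac{|x-\operatorname{prox}_{\lambda f}(x)|^2}{2\lambda^2}.$$

## 4 Certification Framework

### 4.1 Model classes

We compare three nested classes $\mathcal T_1\supset\mathcal T_2\supset\mathcal T_3$, each of which contains $P$:

- $\mathcal T_1$ consists of the nonexpansive maps.
- $\mathcal T_2$ consists of the firmly nonexpansive maps.
- $\mathcal T_3$ consists of the *envelope models* $I-\nabla g$, with $g$ convex and 1-smooth.

Every LEAF model satisfying $L\le\rho$ lies in $\mathcal T_3$. A model with $L\le2\rho$ lies in $\mathcal T_1$. For $n=1$, the classes $\mathcal T_2$ and $\mathcal T_3$ coincide. Table 1 summarizes the results.

| Class | Gap from loss $\eta$ | Gap if $f$ is $\sigma$-strongly convex and $\sigma^{-1}$-smooth | Gap from $N$ well-placed, exactly fitted samples |
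|---|---|---|---|
| $\mathcal T_1$ | $\eta^{1/(n+2)}$ | $\sigma^{-1}\eta^{2/(n+2)}$ | $N^{-1/n}$ |
| $\mathcal T_2$ | $\eta^{2/(n+3)}$ | $\sigma^{-1/(n+2)}\eta^{2/(n+2)}$ | $N^{-2/n}$ |
| $\mathcal T_3$ | $\eta^{2/(n+2)}$ | $\eta^{2/(n+2)}$ | $N^{-2/n}$ |

*Table 1: Exact orders of the worst-case optimality gap for $n\ge3$.*

### 4.2 Training loss

Let $\mu$ be the training measure, which may be a population or an empirical measure. The loss is $\int|T-P|^2d\mu$. For $T=I-\nabla g$, this is the gradient-matching loss $\int|\nabla g-\nabla F|^2d\mu$ of LEAF.

**Definition 1 (Spread measure).** *Let $p>0$ and $h\ge0$. The measure $\mu$ is $(p,h)$-spread on $\mathcal Q\subset\mathbb R^n$ if $\mu(K)\ge p\operatorname{vol}K$ for every solid ellipsoid $K\subset\mathcal Q$ with $\operatorname{vol}K\ge\operatorname{vol}B_h$.*

A measure with density at least $p$ on $\mathcal Q$ is $(p,0)$-spread. Theorem 3 treats empirical measures.

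### 4.3 Accuracy at a query point

If $f$ takes the value $+\infty$, an arbitrarily small model error can place $\hat z$ outside its domain. We therefore allow a small displacement of $\hat z$.

**Definition 2 (Accuracy).** *Let $\hat z=Tq$ and $\hat\alpha=q-\hat z$. The model $T$ is $\delta$-accurate at $q$ if there is a point $y$ with $|y-\hat z|\le\delta$ such that*
$$
f(y)+\langle\hat\alpha,z-y\rangle\le f(z)+\delta\,(1+|z-\hat z|^2)\qquad\text{for all }z\in\mathbb R^n.\tag{3}
$$

This property does not involve the constraints, yet it bounds the gap for every instance.

**Lemma 1.** *Suppose that (2) holds and $T$ is $\delta$-accurate at $\hat q$. Then, for every $z\in\bar{\mathcal Z}$,*
$$f(y)\le f(z)+\delta\,(1+|\hat\alpha|+|z-\hat z|^2).$$
*If $f$ is $G$-Lipschitz on $B(\hat z,\delta)$, the same bound holds for $f(\hat z)$ with $G\delta$ added.*

**Proof:** By (2), $\langle\hat\alpha,z-y\rangle\ge\langle\hat\alpha,\hat z-y\rangle\ge-\delta|\hat\alpha|$. Insert this in (3). The last claim follows from $f(\hat z)\le f(y)+G\delta$. $\square$

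## 5 Theoretical Analysis

Define
$$
\varphi_n(\eta)=\begin{cases}\eta^{1/2},&n=1,\\ (\eta\log(1/\eta))^{1/2},&n=2,\\ \eta^{2/(n+2)},&n\ge3.\end{cases}
$$

**Theorem 1 (From loss to accuracy).** *There are constants $c_0$ and $C$ with the following property. Let $f\in\Gamma_0(\mathbb R^n)$, let $\mu$ be $(p,h)$-spread on $\mathcal Q$, and suppose that*
$$\int_{\mathcal Q}|T-P|^2\,d\mu\le p\eta,\qquad 0<\eta\le c_0,\qquad h\le c_0.$$
*Then $T$ is $\delta$-accurate at every $q$ with $B(q,1)\subset\mathcal Q$, where*

(a) *$\delta=C(\eta^{1/(n+2)}+h)$ if $T\in\mathcal T_1$;*

(b) *$\delta=C(\eta^{2/(n+3)}+h^2)$ if $T\in\mathcal T_2$;*

(c) *$\delta=C(\varphi_n(\eta)+h)$ if $T\in\mathcal T_3$.*

**Proof:** See Appendix A.

An envelope model satisfies both (b) and (c). To state sharpness, let $W_j(\eta)$ be the supremum of $f(\hat z)-f(z^\star)$ over

- all $f\in\Gamma_0(\mathbb R^n)$ that are 3-Lipschitz on $B_2$;
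- all $T\in\mathcal T_j$ with $\int_{B_3}|T-P|^2dx\le\eta$;
- all instances, minimizers $z^\star$, and fixed points (2) with $z^\star,\hat z,\hat\alpha\in B_1$.

**Theorem 2 (Exact worst-case gaps).** *For all sufficiently small $\eta$,*
$$W_1(\eta)\asymp\eta^{1/(n+2)},\qquad W_2(\eta)\asymp\eta^{2/(n+3)},\qquad W_3(\eta)\asymp\varphi_n(\eta).$$
*Moreover, fix $\kappa\in(0,\frac12]$ and restrict the supremum in $W_1$ to models $I-\nabla g$ with $g$ convex and $(1+\kappa)$-smooth. For $\eta\le c\kappa^2$, it is still at least $c\,\kappa^{n/(n+2)}\eta^{1/(n+2)}$.*

**Proof:** Apply Theorem 1 with Lebesgue measure on $\mathcal Q=B_3$, $p=1$, and $h=0$. Since $\hat q\in B_2$, Lemma 1 bounds the gap by $9\delta$. The lower bounds are Examples 1–3 in Section 7. $\square$

Thus, for $n\ge3$, guaranteeing a gap $\delta$ requires a loss of order $\delta^{n+2}$, $\delta^{(n+3)/2}$, or $\delta^{(n+2)/2}$, according to the class. As $\eta\to0$, a convex potential with $L$ slightly above $\rho$ has a worse guarantee than a firmly nonexpansive map with no potential.

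**Remark 1.** The uniform error cannot detect this separation. Take $F=\varepsilon|x|^2/2$ and $g=F-\varepsilon x_1$, with $\varepsilon\le\frac12$. This envelope model has uniform gradient error $\varepsilon$ and an unconstrained gap of at least $\varepsilon/2$. The linear dependence on the uniform error in Nguyen et al. (2026) is therefore optimal even in $\mathcal T_3$.

**Remark 2.** The LEAF loss also contains the terms $(g-F)^2$ and $(g-f)_+^2$. Including them does not change the orders in Theorem 2 for models with a potential. The second term is at most the first. By the Poincaré inequality on $B_3$, the first has integral $O(\eta)$ after a constant is added to $g$.

For smooth, strongly convex objectives, the three classes share one exponent. The separation then appears in the dependence on conditioning. Define $W_j^\sigma$ like $W_j$, with the Lipschitz condition replaced by the requirement that $f$ be $\sigma$-strongly convex and $\sigma^{-1}$-smooth.

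**Proposition 2 (Dependence on conditioning).** *Let $n\ge3$ and $0<\sigma\le\frac18$. For $\eta\le\eta_0(n,\sigma)$,*
$$W_1^\sigma(\eta)\asymp\sigma^{-1}\eta^{\frac2{n+2}},\qquad W_2^\sigma(\eta)\asymp\sigma^{-\frac1{n+2}}\eta^{\frac2{n+2}},\qquad W_3^\sigma(\eta)\asymp\eta^{\frac2{n+2}},$$
*with constants independent of $\sigma$.*

**Proof:** See Appendix B.

We next turn to finite data sets with exact labels.

**Theorem 3 (Finite samples).**

(a) *Draw $N$ independent points from a distribution with density at least $2p$ on $\mathcal Q$. With probability at least $1-\zeta$, their empirical measure is $(p,h)$-spread on $\mathcal Q$, with*
$$h=C\left(\frac{\log(2N/\zeta)}{pN}\right)^{1/n}.$$

(b) *Let $\mathcal Q=[-R,R]^n$, with $R\ge1$ and $N\ge CR^n$. There is a set of at most $N$ points with the following property. For every $f\in\Gamma_0(\mathbb R^n)$, every $T\in\mathcal T_2$ that agrees with $P$ on this set is $CR^2N^{-2/n}$-accurate at every $q$ with $B(q,1)\subset\mathcal Q$.*

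(c) *Let $n\ge2$. Suppose that a deterministic procedure queries $(F,\nabla F)$ at $N$ adaptively chosen points. It is then given an instance and must return a feasible point without further queries. For some $\frac17$-strongly convex, 1-smooth $f$ and some line $\bar{\mathcal Z}$, with $z^\star$ and $\nabla f(z^\star)$ in $B_1$, its gap is at least $cN^{-2/n}$.*

**Proof:** See Appendix C.

The event in (a) depends only on the sample locations. On this event, once $h\le c_0$, Theorem 1 applies to the empirical loss of all models and objectives at once. In particular, every firmly nonexpansive interpolant of random data has accuracy $O((\log N/N)^{2/n})$.

The result also covers data from $N$ ADMM trajectories of at most $k$ points each, provided their first queries are sampled as in (a). The full empirical measure is then $(p/k,h)$-spread.

**Remark 3 (Scope).** The upper bounds require the limiting query to lie in the interior of the training region, at the stated distance from its boundary. The lower bounds concern model classes, and do not assert that a particular architecture or training method produces the worst case. We do not determine the sharp joint dependence on $\eta$ and $h$ for $\mathcal T_3$ when both are positive.

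## 6 Application to Model Predictive Control

The exponents deteriorate with $n$, and Theorem 2 shows that this is unavoidable. However, $n$ is the input dimension of the learned model, which can be much smaller than the problem dimension.

In MPC, $f(z)=\sum_{k=1}^Hf_k(z_k)$ with $z_k\in\mathbb R^n$, and LEAF applies one model $T_k$ per stage. The dynamics enter only through $\bar{\mathcal Z}\subset\mathbb R^{nH}$.

**Corollary 1.** *Suppose that (2) holds and each $T_k$ is $\delta$-accurate for $f_k$ at $\hat q_k$. Let $z^\star$ be a minimizer. Then there is a point $y$ with $\max_k|y_k-\hat z_k|\le\delta$ and*
$$f(y)-f(z^\star)\le\delta\sum_{k=1}^H\big(1+|\hat\alpha_k|+|z_k^\star-\hat z_k|^2\big).$$

**Proof:** Sum (3) over the stages with $z=z_k^\star$. Then use $\langle\hat\alpha,z^\star-\hat z\rangle\ge0$ and $|y_k-\hat z_k|\le\delta$. $\square$

With bounded stage variables and queries, the gap per stage is $O(\delta)$, uniformly in the horizon and the dynamics.

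The microgrid objective of Nguyen et al. (2026) has three variables per stage. It is nonsmooth and extended-valued, so their error bounds do not apply to it. For a population loss $\eta$, Theorem 1 gives $\delta\lesssim\eta^{1/5}$, $\eta^{1/3}$, and $\eta^{2/5}$ for the three classes. Their entropy objective splits into scalar terms, for which envelope models give $\delta\lesssim\eta^{1/2}$.

## 7 Worst-Case Examples

### 7.1 Common setup

All three examples use $\bar{\mathcal Z}=\mathbb R^n$. After one step, $\alpha^i=0$ and (1) becomes $w^{i+1}=w^i-\gamma S(w^i)$, where $S=I-T$.

In each example, $S$ has a unique zero $\hat z$. By the Krasnosel'skiĭ–Mann theorem, the iteration converges to $\hat z$ from every start. This holds for $\gamma<2/(1+\kappa)$ in Example 1, and for all $\gamma\in(0,2)$ in the others.

We use two observations. First, $f(\hat z)-\min f\ge F(\hat z)-\min F$. Second, if $F$ is convex and $\frac12$-smooth with a minimizer in $B_1$, then $f$ is 1-smooth and hence 3-Lipschitz on $B_2$.

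Fix a $C^2$ function $\psi$ supported in $B_1$ such that $\|\nabla^2\psi\|\le1$ and $\psi(x)=\beta x_1$ on $B_{1/2}$, for some $\beta\in(0,\frac12]$. A small multiple of $x_1$ times a cutoff function has these properties. Put $\psi_r(x)=r^2\psi(x/r)$. Then
$$\|\nabla^2\psi_r\|\le1,\qquad \nabla\psi_r=\beta re_1\ \text{ on }B_{r/2},\qquad \int|\nabla\psi_r|^2dx\lesssim r^{n+2}.$$

### 7.2 Example 1: A convex potential with $L>\rho$

Let $f(z)=|z|$, so that $F(x)=|x|^2/2$ on $B_1$. For $r,\kappa\in(0,\frac12]$, put $g=F-\kappa\psi_r$. This function is convex and $(1+\kappa)$-smooth, so $I-\nabla g\in\mathcal T_1$.

Its unique minimizer is $\hat z=\kappa\beta re_1$. The gap is $\kappa\beta r$, and the loss is $O(\kappa^2r^{n+2})$. Taking $r=c(\eta/\kappa^2)^{1/(n+2)}$ proves the last claim of Theorem 2. The case $\kappa=\frac12$ gives the lower bound on $W_1$.

For $W_1^\sigma$, take instead $f(z)=|z|^2/(2\sigma)$ and $\kappa=\frac12$. Now $F=|x|^2/(2+2\sigma)$, and $g=F-\frac12\psi_r$ is strongly convex and $\frac32$-smooth. Its minimizer is $\hat z=\frac12(1+\sigma)\beta re_1$. The gap is at least $\beta^2r^2/(8\sigma)$, and the loss is $O(r^{n+2})$.

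### 7.3 Example 2: A monotone error along a thin tube

Write $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$. For $\sigma\in(0,\frac18]$ and $\ell\in(0,1]$, define
$$F(x)=\frac\sigma2(t-\ell)^2+\frac{|\xi|^2}4,\qquad \chi(x)=\Big(1-\frac{|t|}{4\ell}-\frac{|\xi|}{\ell\sqrt{8\sigma}}\Big)_+,\qquad S=\nabla F+\sigma\ell\chi\,e_1.$$
Then $S(0)=0$. The objective $f$ is a $\sigma$-strongly convex, 1-smooth quadratic with minimizer $\ell e_1$.

We check that $S$ is firmly nonexpansive. If $x-x'=(\tau,v)$, then $Sx-Sx'=(u,v/2)$, where
$$|u-\sigma\tau|\le\frac{\sigma|\tau|}4+\sqrt{\frac\sigma8}\,|v|.$$
Put $U=\sqrt\sigma|\tau|$ and $V=|v|/\sqrt8$. Then
$$u\tau\ge\tfrac34U^2-UV,\qquad u^2\le\tfrac18\big(\tfrac54U+V\big)^2\le\tfrac{25}{64}U^2+\tfrac14V^2.$$
Consequently,
$$\langle Sx-Sx',x-x'\rangle-|Sx-Sx'|^2=u\tau-u^2+2V^2\ge\tfrac{23}{64}U^2-UV+\tfrac74V^2.$$
The last quadratic form is positive definite. Hence $T=I-S\in\mathcal T_2$, and $\hat z=0$ is the only zero of $S$.

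The gap is at least $\sigma\ell^2/2$. The error has size at most $\sigma\ell$ and is supported on a set of volume $O(\ell^n\sigma^{(n-1)/2})$. The loss is therefore $O(\sigma^{(n+3)/2}\ell^{n+2})$.

Taking $\ell=1$ and $\sigma=c\eta^{2/(n+3)}$ proves the lower bound on $W_2$. Fixing $\sigma$ and taking $\ell^{n+2}=c\eta\sigma^{-(n+3)/2}$ proves the lower bound on $W_2^\sigma$.

### 7.4 Example 3: Envelope models

For $n=1$, Example 2 applies because $\mathcal T_2=\mathcal T_3$.

For $n\ge3$, take $g=|x|^2/8$ and $F=g-\psi_r/8$, with $r\le1$. The Hessian of $F$ lies between $\frac18I$ and $\frac38I$, so $f$ is $\frac17$-strongly convex and 1-smooth. Here $\hat z=0$ and $z^\star=\beta re_1/2$. The gap is at least $\beta^2r^2/32$, and the loss is $O(r^{n+2})$. This proves the lower bounds on $W_3$ and $W_3^\sigma$.

For $n=2$, let $b=1/48$, $r\in(0,\frac14]$, $\varepsilon=br^2/3$, and $\hat z=(2r,0)$. With $x=(t,\xi)$ and $D=r^2+|x|^2$, define
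$$
\begin{aligned}
g(x)&=b\big[\xi^2+(2r+2\xi-t)_+^2+(2r-2\xi-t)_+^2\big]+\varepsilon|x-\hat z|^2,\\
E(x)&=\tfrac\varepsilon2\log(D/r^2),\qquad F=g-E.
\end{aligned}
$$
The function $g$ is convex, has the unique minimizer $\hat z$, and is $(22b+2\varepsilon)$-smooth. Also
$$\nabla^2E=\varepsilon\big(I/D-2xx^\top/D^2\big),\qquad \|\nabla^2E\|\le\varepsilon/D\le b/3.$$
So $g$ and $F$ are $\frac12$-smooth. To prove that $F$ is convex, it suffices to check its Hessian almost everywhere.

- Where $t<2r+2|\xi|$, we have $\nabla^2g\succeq2b\begin{pmatrix}1&\pm2\\\pm2&5\end{pmatrix}\succeq\frac b3I$ for one choice of sign. Hence $\nabla^2F\succeq0$.
- Where $t>2r+2|\xi|$, we have $t^2\ge4D/5$. Thus $F_{tt}\ge3\varepsilon/(5D)$, $F_{\xi\xi}\ge5b/3$, and $|F_{t\xi}|\le\varepsilon/D$. The determinant is at least $(\varepsilon/D)(b-\varepsilon/D)>0$.

The function $F$ is even in $\xi$. For $t\ge2r$,
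$$F_t(t,0)=2\varepsilon(t-2r)-\frac{\varepsilon t}{r^2+t^2}.$$
This is negative at $t=2r$ and positive at $t=1$, so $F$ has a minimizer in $B_1$.

The gap is at least $F(\hat z)-F(e_1)\ge\varepsilon(\log(1/r)-2)$. The loss is at most $\varepsilon^2\int_{B_3}D^{-1}dx\lesssim\varepsilon^2\log(1/r)$. Choose $r$ so that $\varepsilon=c(\eta/\log(1/\eta))^{1/2}$. Then $\log(1/r)\asymp\log(1/\eta)$, and $W_3(\eta)\gtrsim\varphi_2(\eta)$.

## 8 Conclusion

For $n\ge2$, learning the Moreau envelope gives a strictly better worst-case rate than learning a firmly nonexpansive map to the same loss. Both improve on a general nonexpansive model. The envelope's advantage depends on the condition $L\le\rho$, which gives a reason to enforce that condition even when ADMM is observed to converge. When the samples are fitted exactly, firm nonexpansiveness alone attains the optimal rate. The sharp trade-off between loss and sample size for envelope models remains open.

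## Appendix A. Proof of Theorem 1

### A.1 Normalization and part (a)

Let $\hat z=Tq$ and $\hat\alpha=q-\hat z$. Replace $f$ with $f(\hat z+\cdot)-\langle\hat\alpha,\cdot\rangle$, replace $T$ with $T(q+\cdot)-\hat z$, and translate $\mu$ and $\mathcal Q$ by $-q$. The new proximal map is $P(q+\cdot)-\hat z$. The model class and the loss are unchanged.

We may therefore assume that $q=0$, $T0=0$, and $B_1\subset\mathcal Q$. We must find $y$ such that
$$|y|\le\delta,\qquad f(y)\le f(z)+\delta(1+|z|^2)\quad\text{for all }z.\tag{4}$$
Put $e(x)=|Tx-Px|$ and $\bar e=(e-4h)_+$. Both functions are 2-Lipschitz.

**Lemma 2.** *We have $\int_{B_1}\bar e^{\,2}dx\le2^n\eta$ and $\sup_{B_1}\bar e\lesssim\eta^{1/(n+2)}$.*

**Proof:** For $x\in B_1$ and $0<r\le\frac12$, the ball $K_x=B((1-r)x,r)$ contains $x$ and lies in $B_1$. On it, $e\ge e(x)-4r$. If $r>h$, the spread property gives
$$p\operatorname{vol}(B_r)\,(e(x)-4r)_+^2\le\int_{K_x}e^2\,d\mu.$$
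Integrate over $x\in B_1$. A given point belongs to $K_x$ only for $x$ in a ball of radius $r/(1-r)\le2r$. Hence $\int_{B_1}(e-4r)_+^2dx\le2^n\eta$. Letting $r\downarrow h$ proves the first claim.

Integrating $\bar e^{\,2}$ over $K_x$ now gives $\operatorname{vol}(B_r)(\bar e(x)-4r)_+^2\le2^n\eta$ for every $r\in(0,\frac12]$. Take $r=\eta^{1/(n+2)}$. $\square$

To prove (a), let $y=P0$. Lemma 2 gives $|y|=e(0)\lesssim\eta^{1/(n+2)}+h$. Since $-y\in\partial f(y)$,
$$f(y)\le f(z)+\langle y,z-y\rangle\le f(z)+|y|(1+|z|^2).$$
This is (4).

### A.2 Part (b)

For $\lambda>0$, define
$$y_\lambda=\operatorname{prox}_{\lambda f}(0),\qquad a_\lambda=\frac{|y_\lambda|^2}\lambda,\qquad m_\lambda=\lambda^{1/2}+\lambda^{-1/2},\qquad s_\lambda=m_\lambda\sqrt{a_\lambda}.$$
Here $a_\lambda$ is Carlier's quantity. The next lemma shows that a positive value of $a_\lambda$ forces a model error on a whole ellipsoid.

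**Lemma 3.** *Let $T\in\mathcal T_2$ with $T0=0$, and suppose that $a_\lambda>0$. There is an ellipsoid $K_\lambda\subset B_{s_\lambda}$ on which $e\ge a_\lambda/(2s_\lambda)$. Its longest semi-axis is at least $s_\lambda/3$, and its other $n-1$ semi-axes equal $\sqrt{a_\lambda/2}$.*

**Proof:** We drop the subscript. Since $-y/\lambda\in\partial f(y)$, the point $u=(1-1/\lambda)y$ satisfies $Pu=y$. The reflections $R_P=2P-I$ and $R_T=2T-I$ are nonexpansive, and
$$R_T0=0,\qquad|R_Pu|=(1+1/\lambda)|y|=s,\qquad s^2-|u|^2=4a.$$
For every $x$,
$$s\le|R_Pu-R_Px|+|R_Px-R_Tx|+|R_Tx|\le|u-x|+2e(x)+|x|.$$

Put $s'=\sqrt{s^2-2a}$ and $K=\{x:|x|+|x-u|\le s'\}\subset B_s$. On $K$,
$$2e\ge s-s'=\frac{2a}{s+s'}\ge\frac as.$$
The set $K$ is an ellipsoid with foci $0$ and $u$. Its longest semi-axis is $s'/2$, which is at least $s/3$ because $s^2\ge4a$. The others equal $\frac12\sqrt{s'^2-|u|^2}=\sqrt{a/2}$. $\square$

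Lemma 3 is useful only while $K_\lambda$ stays in the training region. A continuity argument ensures this.

**Lemma 4.** *Let $\theta\in(0,1)$ and $|P0|\le\frac14$. Let $A:[\theta,1/\theta]\to[0,\theta/16]$ be continuous, and suppose that $a_\lambda\le A(\lambda)$ whenever $s_\lambda\le1$. Then*
$$M_\theta f(0)-M_{1/\theta}f(0)\le\frac12\int_\theta^{1/\theta}A(\lambda)\frac{d\lambda}\lambda.\tag{5}$$
*If the integral is at most $\theta$, then (4) holds with $\delta=\theta$.*

**Proof:** On the interval, $m_\lambda^2\le4/\theta$. Thus $s_\lambda\le1$ implies $s_\lambda^2\le(4/\theta)(\theta/16)=\frac14$. The function $s_\lambda$ is continuous, and $s_1=2|P0|\le\frac12$. Hence $s_\lambda\le\frac12$, and so $a_\lambda\le A(\lambda)$, on the whole interval.

By Proposition 1(iii), $\frac d{d\lambda}M_\lambda f(0)=-a_\lambda/(2\lambda)$. Integration gives (5).

For the last claim, take $y=y_\theta$. Then $|y|^2=\theta a_\theta\le\theta^2$, and
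$$f(y)\le M_\theta f(0)\le M_{1/\theta}f(0)+\frac\theta2\le f(z)+\frac\theta2|z|^2+\frac\theta2.\qquad\square$$

We now prove (b). Suppose that $a_\lambda>0$ and $s_\lambda\le1$. Then $K_\lambda\subset\mathcal Q$ and $\operatorname{vol}K_\lambda\gtrsim m_\lambda a_\lambda^{n/2}$.

If $\operatorname{vol}K_\lambda<\operatorname{vol}B_h$, it follows that $a_\lambda\lesssim h^2m_\lambda^{-2/n}$. Otherwise, the spread property and Lemma 3 give
$$\eta\ge\frac{a_\lambda}{4m_\lambda^2}\operatorname{vol}K_\lambda\gtrsim\frac{a_\lambda^{(n+2)/2}}{m_\lambda}.$$
In both cases,
$$a_\lambda\le A(\lambda):=C_1\big[h^2m_\lambda^{-2/n}+(\eta m_\lambda)^{2/(n+2)}\big].\tag{6}$$

We have $m_\lambda\asymp\max(\lambda,1/\lambda)^{1/2}$. Hence both the maximum of $A$ on $[\theta,1/\theta]$ and the integral in (5) are at most
$$C_2\big(h^2+\eta^{2/(n+2)}\theta^{-1/(n+2)}\big),\qquad C_2\ge1.\tag{7}$$

Choose $\theta=C_0(\eta^{2/(n+3)}+h^2)$ with $C_0=32C_2$. Then $h^2\le\theta/C_0$ and $\eta^2\le(\theta/C_0)^{n+3}$, so (7) is at most $\theta/16$. For small $c_0$, we have $\theta<1$, and Lemma 2 gives $|P0|\le\frac14$. Lemma 4 completes the proof.

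### A.3 Part (c)

Write $T=I-\nabla g$. Add constants to $g$ and $f$ so that $g(0)=F(0)=0$. The function $E=g-F$ satisfies $|\nabla E|=e$.

Let $\bar E$ be the mean of $E$ over $B_1$. The potential estimate of Gilbarg and Trudinger (2001, Lemma 7.16) states that
$$|E(x)-\bar E|\lesssim\int_{B_1}|x-x'|^{1-n}\,|\nabla E(x')|\,dx'\qquad(x\in B_1).$$
Use $e\le4h+\bar e$, and split the integral of $\bar e$ at distance $r=\eta^{1/(n+2)}$ from $x$. Lemma 2 bounds the near part directly and the far part through Cauchy–Schwarz. We obtain
$$|E(x)-\bar E|\lesssim h+r^2+\Big(\eta\int_r^2t^{1-n}dt\Big)^{1/2}\lesssim h+\varphi_n(\eta).$$
Since $E(0)=0$, we have $|E|\le\omega:=C(h+\varphi_n(\eta))$ on $B_1$.

Because $\nabla g(0)=0$ and $g$ is convex and 1-smooth, $0\le g(x)\le|x|^2/2$. Thus, on $B_1$,
$$F\ge-\omega,\qquad\Phi:=F-\tfrac12|\cdot|^2\le\omega.$$
The function $F$ is convex, $\Phi$ is concave, and both vanish at $0$. Hence, for all $z\in\mathbb R^n$,
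$$f(z)\ge F(z)\ge-\omega\max(1,|z|),\qquad\Phi(z)\le\omega\max(1,|z|).\tag{8}$$

The function $\Phi-\omega|\cdot|^2$ vanishes at $0$ and is negative outside $B_1$. It therefore has a global maximizer $x\in B_1$. Since $\nabla\Phi=-P$, the point $y=Px$ equals $-2\omega x$. So $|y|\le2\omega$, and
$$f(y)=F(x)-\tfrac12|x-y|^2=F(x)-\tfrac12(1+2\omega)^2|x|^2\le\Phi(x)\le\omega.$$
Together with (8), this gives (4) with $\delta=2\omega$. $\square$

## Appendix B. Proof of Proposition 2

The lower bounds were proved in Section 7. For the upper bounds, normalize at $\hat q$ as in Appendix A.1. Let $z^\circ$ be the unconstrained minimizer of the normalized objective, and put $\Delta=f(0)-f(z^\circ)$.

By (2), the gap of the original instance is at most $\Delta$. Strong convexity and smoothness give
$$|z^\circ|^2\le2\Delta/\sigma,\qquad|\nabla f(0)|^2\le2\Delta/\sigma.$$

*Class $\mathcal T_1$.* Let $y=P0$, so that $\nabla f(y)=-y$. Then
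$$f(0)-f(y)\le|y|^2+\frac{|y|^2}{2\sigma},\qquad f(y)-f(z^\circ)\le\frac{|y|^2}{2\sigma}.$$
Lemma 2 gives $\Delta\le2|y|^2/\sigma\lesssim\sigma^{-1}\eta^{2/(n+2)}$.

*Class $\mathcal T_2$.* Take $\theta=\sigma/4$. Then
$$M_\theta f(0)\ge f(0)-\tfrac\theta2|\nabla f(0)|^2\ge f(0)-\tfrac\Delta4,$$
$$M_{1/\theta}f(0)\le f(z^\circ)+\tfrac\theta2|z^\circ|^2\le f(z^\circ)+\tfrac\Delta4.$$
For $\eta\le\eta_0(n,\sigma)$, Lemma 4 applies with the function (6) and $h=0$. By (5) and (7), $\Delta/2\lesssim\eta^{2/(n+2)}\sigma^{-1/(n+2)}$.

*Class $\mathcal T_3$.* Use (4) with $z=z^\circ$ and $\delta=C\eta^{2/(n+2)}$. Since $f(0)\le f(y)+\delta|\nabla f(0)|$,
$$\Delta\le\delta|\nabla f(0)|+\delta(1+|z^\circ|^2)\le\tfrac32\delta+3\delta\Delta/\sigma.$$
Once $\delta\le\sigma/6$, this gives $\Delta\le3\delta$. $\square$

## Appendix C. Proof of Theorem 3

**Part (a).** Let $\nu$ be the sampling distribution and $\mu$ the empirical measure. We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) with Sauer's lemma. For a class of sets of VC dimension at most $d$, with probability at least $1-\zeta$, every set $K$ in the class satisfies
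$$\nu(K)-\mu(K)\le2\sqrt{\nu(K)\Lambda/N},\qquad\Lambda=d\log(2N+1)+\log(4/\zeta).$$
Ellipsoids are sublevel sets of quadratic polynomials, so we may take $d=(n+1)(n+2)/2$.

If $K\subset\mathcal Q$ and $\operatorname{vol}K\ge8\Lambda/(pN)$, then $\nu(K)\ge16\Lambda/N$. It follows that $\mu(K)\ge\nu(K)/2\ge p\operatorname{vol}K$.

**Part (b).** Let $M$ be the largest integer with $n2^{n+1}M^n\le N$, and put $h=2R/M\lesssim RN^{-1/n}$. For each coordinate $j$ and each integer $k\ge0$ with $2^{kn}h\le2R$, define
$$\mathcal X_{k,j}=\{x\in\mathcal Q:\ x_j\in2^{kn}h\mathbb Z,\ \ x_i\in2^{-k}h\mathbb Z\text{ for }i\ne j\}.$$
This set has at most $2^nM^n2^{-k}$ points. The union $\mathcal X$ of these sets therefore has at most $N$ points.

Let $K\subset\mathcal Q$ be an ellipsoid with longest semi-axis $\ell$ and all other semi-axes equal to $r\le\ell$. We claim that
$$K\cap\mathcal X=\emptyset\quad\Longrightarrow\quad\ell r^n\lesssim h^{n+1}.\tag{9}$$

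This is clear if $\ell<\sqrt n\,h$. Otherwise, let $k\geq0$ be the largest integer with $2^{kn}h\le\ell/\sqrt n$. Let $J$ be the middle half of the long axis of $K$. By convexity, $K$ contains the ball of radius $r/2$ about each point of $J$.

The segment $J$ has length $\ell$, so it meets a hyperplane $x_j\in2^{kn}h\mathbb Z$ for some $j$. Round the other coordinates of an intersection point to $2^{-k}h\mathbb Z$. This moves the point by at most $\sqrt n\,2^{-k}h/2$. Since $K$ misses $\mathcal X$, we must have $r<\sqrt n\,2^{-k}h$. Maximality of $k$ gives $2^{-kn}\lesssim h/\ell$, and (9) follows.

Now normalize at $q$, translating $\mathcal X$ as well. If $a_\lambda>0$ and $s_\lambda\le1$, the ellipsoid $K_\lambda$ of Lemma 3 lies in $\mathcal Q$. It contains no sample, because $e>0$ on it. By (9), $m_\lambda a_\lambda^{(n+1)/2}\lesssim h^{n+1}$. Hence
$$a_\lambda\le A(\lambda):=Ch^2m_\lambda^{-2/(n+1)}.$$
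Both $\sup A$ and $\int_0^\infty A\,d\lambda/\lambda$ are $O(h^2)$. Also $|P0|=e(0)\lesssim h$, because $\mathcal X$ contains a grid of mesh $h$. For $N\ge CR^n$, Lemma 4 applies with $\theta$ a sufficiently large constant multiple of $h^2$. This proves (b).

For comparison, the same grid and Appendix A.1 give accuracy $O(RN^{-1/n})$ for interpolants in $\mathcal T_1$. This order cannot be improved. Any $N$ points miss some ball in $B_1$ of radius $cN^{-1/n}$, and Example 1 can be translated to its center.

**Part (c).** Run the procedure on $F_0=|x|^2/8$. Some ball $B(x_0,r)\subset B_1$ with $r=cN^{-1/n}$ contains no query. Since $n\ge2$, we may choose coordinates with $x_0\perp e_1$. Define
$$F_\pm=F_0\mp\tfrac18\psi_r(\cdot-x_0).$$
These are the envelopes of $\frac17$-strongly convex, 1-smooth functions $f_\pm$. Both give the same answers as $F_0$ to every query.

At the points $x_0\pm\frac12\beta re_1$, the respective gradients $\nabla F_\pm$ equal $x_0/4$. Therefore $\nabla f_\pm(z_\pm)=x_0/4$, where
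$$z_\pm=\tfrac34x_0\pm\tfrac12\beta re_1\in B_1.$$
This gradient is orthogonal to $e_1$, so $z_\pm$ minimizes $f_\pm$ on the line $\bar{\mathcal Z}=\frac34x_0+\mathbb Re_1$.

The procedure returns the same point of this line for both objectives. That point is at distance at least $\beta r/2$ from one of $z_\pm$. By strong convexity, the corresponding gap is at least $\beta^2r^2/56$. $\square$
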